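\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cv}{\operatorname{cov}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Gb}{\overline{G}}
\newcommand{\mb}{\overline{m}}
\newcommand{\that}{\widehat{\theta}_n}

\begin{document}

\title{\bf Nonparametric $M$-estimation with ergodic data beyond i.i.d.\ censoring: exact spectral conditions for fixed and Gaussian-driven censoring times}
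\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We study the kernel $M$-estimator of regression with inverse Kaplan--Meier weights. Covariates and lifetimes are stationary ergodic, and the censoring times $C_k$ are independent of them but need not be i.i.d. We assume a conditional small ball condition, and lifetimes that depend on the past only through the current covariate, with conditional densities bounded above and below on a compact interval. We also assume a minimum follow-up time and a limiting censoring law that extends beyond the lifetimes.

In probability, the error is bounded by the usual bias and variance terms plus $W_n$, the largest root mean square Fourier coefficient of the centered sequences $\one\{C_k\ge t\}$. For every nonrandom censoring scheme this extra term is sharp. For such a scheme, with an undersmoothing bandwidth $b_n$, the usual normal limit holds for all purely nondeterministic designs if and only if $nb_n^dW_n^2$ is bounded. One further pointwise condition gives the exact criterion for all ergodic designs. For increasing transforms of an ergodic Gaussian sequence and polynomial bandwidths, the exact criteria are H\"older conditions on the spectral measure.

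Under staggered entry the estimator can converge arbitrarily slowly, even when the observations near the target point are i.i.d. Censoring by the fractional parts of $k^2\sqrt2$ preserves the normal limit. The lower bounds concern this estimator: in our counterexamples, locally estimated weights restore the usual rate.
\end{abstract}

\section{Introduction}\label{intro}

Let $T$ be a lifetime and $X$ a covariate with values in $\R^d$. Given an increasing score function $\psi$, the $\psi$-regression $\theta_\psi(x)$ is the root in $\theta$ of
\[
\Psi(x,\theta):=\E[\psi(T-\theta)\mid X=x]=0 .
\]
Under right censoring one sees only $Y=\min(T,C)$ and $\delta=\one\{T\le C\}$. If $C$ is independent of $(X,T)$, a standard device is to divide the score of each uncensored observation by the Kaplan--Meier estimate of the survival function of $C$, computed once from the whole sample. It goes back to \citet{KSV81} in linear regression, and to \citet{CGV95} and \citet{KMP02} in nonparametric regression.

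Several authors have allowed serial dependence. \citet{YW94} and \citet{Cai01} treated the Kaplan--Meier estimator for mixing data. \citet{GO10} obtained rates for weighted kernel regression with stationary lifetimes and stationary censoring times, under a rate of strong mixing. \citet{EV08} worked under strong mixing with the local weights of \citet{Be81}. Nonrandom censoring of independent lifetimes was considered by \citet{Me75}.

Building on the martingale method of \citet{LL10}, \citet{CLO16} removed the mixing assumption. They gave a rate of convergence and a normal limit for the weighted kernel $M$-estimator when $(X_k,T_k)$ is stationary ergodic. In their model the covariates may have arbitrarily long memory, but the censoring times are i.i.d. This excludes the situation in which independence of $C$ and $(X,T)$ is easiest to justify. When subjects enter a study one after another and the study closes on a fixed date, the censoring time is a decreasing function of the order of arrival.

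In this paper we ask how far the i.i.d.\ assumption can be weakened. The answer is governed by the Fourier coefficients of the sequences $\one\{C_k\ge t\}$. We give an upper and a lower bound on the rate for general censoring arrays. We then obtain necessary and sufficient conditions, for the rate and for the normal limit, when the censoring is nonrandom or is an increasing transform of a Gaussian sequence. The conditions apply to each individual censoring scheme, and they identify what ergodic designs require beyond purely nondeterministic ones. We know of no earlier necessary condition on the serial structure of the censoring for this estimator.

The mechanism behind the lower bounds is the accidental correlation between two independent time series, known since \citet{Yu26} and \citet{Ba35}. Its effect on uncensored regression with long memory errors and predictors was studied by \citet{KL11}. Here it acts even at a distance. In our counterexamples the data near $x$ are i.i.d., and the error is carried to $x$ by the Kaplan--Meier weights from other parts of the covariate space. The control of weighted averages by exponential sums and the spectral theorem is classical in ergodic theory, see \citet{WW41}.

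Section \ref{sec2} defines the model and the estimator. Section \ref{sec3} contains the assumptions and the results, and Section \ref{sec4} applies them to three censoring schemes. All proofs are in Section \ref{sec5}.

\section{Robust regression with a general censoring scheme}\label{sec2}

Fix $x\in\R^d$, an exponent $\beta>0$ and numbers $0<\zeta_0<\zeta$. Let $(\omega_k)_{k\in\mathbb Z}$ be a stationary ergodic sequence and $\F_k=\sigma(\omega_j,\,j\le k)$. A \emph{design} is a sequence $(X_k,T_k)$ in $\R^d\times[0,\zeta]$ obtained by applying a fixed measurable map to $(\omega_k,\omega_{k-1},\dots)$. One may simply take $\omega_k=(X_k,T_k)$. The design is \emph{regular}, or purely nondeterministic, if $\bigcap_k\F_k$ is trivial. This covers strongly mixing sequences and causal functions of i.i.d.\ sequences.

The censoring times form an array $C=(C_{n,k})_{1\le k\le n}$, random or not. We write $C_k$ for $C_{n,k}$. One observes $X_k$, $Y_k=\min(T_k,C_k)$ and $\delta_k=\one\{T_k\le C_k\}$ for $k\le n$. The Kaplan--Meier estimator of the censoring law is the product over censored observation times
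\begin{equation}\label{KM}
\Gb_n(t)=\prod_{s\le t}\Big(1-\frac{\sum_k(1-\delta_k)\one\{Y_k=s\}}{\sum_k\one\{Y_k\ge s\}}\Big).
\end{equation}
We keep this formula at the largest observation, so that $\Gb_n$ is positive at every uncensored time. For a kernel $K$ and a bandwidth $b_n$, put $\Delta_k=K((X_k-x)/b_n)$ and $N=nb_n^d$. The estimator $\that$ of \citet{CLO16} is the root of
\begin{equation}\label{est}
\sum_{k:\,\delta_k=1}\Delta_k\,\frac{\psi(Y_k-\theta)}{\Gb_n(Y_k)}=0 .
\end{equation}
We set $\that=0$ if all the products $\delta_k\Delta_k$ vanish, and we abbreviate $\theta_\psi(x)$ to $\theta_\psi$.

\section{Main results}\label{sec3}

For vectors indexed by $k=1,\dots,n$, write $\av{a}=n^{-1}\sum_ka_k$ and $\cv(a,a')=\av{aa'}-\av a\av{a'}$. Let $\xi_k(t)=\one\{C_k\ge t\}$, $V_n(t)=\av{\xi(t)}$ and $e_\lambda=(e^{ik\lambda})_k$, where $\lambda$ lies on the circle $\R/2\pi\mathbb Z$. For $t\in[0,\zeta]$ define
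\[
D_n(t,\lambda)=\frac1n\sum_{k=1}^n\big(\xi_k(t)-V_n(t)\big)e^{ik\lambda},\qquad
I_n(t,\lambda)=\E|D_n(t,\lambda)|^2,\qquad
W_n^2=\sup_{t,\lambda}I_n(t,\lambda).
\]
These quantities depend on the censoring scheme alone. Let $v_d$ be the volume of the Euclidean unit ball. We use the following assumptions, in which $B$ is a finite constant.

\begin{itemize}
\item[{\bf(A0)}] The array $C$ is independent of $(\omega_k)$, and $C_{n,k}\ge\zeta_0$. There is a continuous survival function $\Gb$ with $\Gb(\zeta)>0$ such that $\sup_{0\le t\le\zeta}|V_n(t)-\Gb(t)|\to0$ in probability.
\item[{\bf(A1)}] The ratio $\PP(\|X_k-x\|\le r\mid\F_{k-1})/(v_dr^d)$ is at most $B$, and converges almost surely to some $h_k$ as $r\to0$. Moreover $h:=\E h_0>0$.
\item[{\bf(A2)}] Given $\F_{k-1}$ and $X_k$, the law of $T_k$ is $f(t|X_k)\,m(dt)$, where $m$ is an atomless probability on $[0,\zeta]$ and $1/B\le f\le B$. The map $u\mapsto f(\cdot|u)\in L^1(m)$ is continuous at $x$.
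\item[{\bf(A3)}] With $\Psi(u,\theta)=\int\psi(t-\theta)f(t|u)\,m(dt)$, one has $|\Psi(u,\theta_\psi)|\le B\|u-x\|^\beta$ for $u$ near $x$.
\item[{\bf(A4)}] The function $\psi$ is $\mathcal C^1$, with $\psi(0)=0$ and $\psi'>0$. The kernel is a probability density $K(u)=K_0(\|u\|)$, where $K_0$ is $\mathcal C^1$ on $[0,1]$, vanishes beyond $1$, and $K_0(0)>0$. Finally $b_n\to0$ and $N\to\infty$.
\end{itemize}

Assumptions (A0) and (A4) are in force throughout. A design is \emph{admissible} if it satisfies (A1)--(A3) for some $B$ and $m$. It is \emph{locally i.i.d.}\ if the vectors $\one\{\|X_k-x\|\le1\}(1,X_k,T_k)$ are i.i.d.\ and $f(\cdot|u)$ does not depend on $u$ for $\|u-x\|\le1$.

\begin{remark}
Assumption (A1) is the conditional small ball condition of \citet{CLO16}, and (A2) and (A3) play the role of their Markov and smoothness conditions. The two-sided bound on $f$ is an addition. It lets us control the Kaplan--Meier weights up to the largest lifetime without truncation. The minimum follow-up $\zeta_0$ is also an addition, and serves for the lower bounds. Our rates hold in probability, whereas theirs are almost sure.
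\end{remark}

\subsection{Pointwise rate of convergence}

\begin{theorem}\label{rate}
\begin{itemize}
\item[(i)] For every admissible design, $\that-\theta_\psi=O_P(b_n^\beta+N^{-1/2}+W_n)$.
\item[(ii)] Let $r_n>0$ satisfy $N^{-1/2}=O(r_n)$. Suppose that the family $\{D_n(t,\lambda)/r_n\}_{n,t,\lambda}$ is not bounded in probability. Then there is a regular, locally i.i.d., admissible design for which $\that-\theta_\psi$ is not $O_P(r_n)$.
\item[(iii)] If $C$ is nonrandom and $b_n^\beta+N^{-1/2}=O(r_n)$, then $\that-\theta_\psi=O_P(r_n)$ for every admissible design if and only if $W_n=O(r_n)$.
\end{itemize}
\end{theorem}

\subsection{Asymptotic distribution}

Put $\Gamma=\E[\psi'(T-\theta_\psi)\mid X=x]$ and $\mathbb M=\E[\psi^2(T-\theta_\psi)/\Gb(T)\mid X=x]$. With our normalization of $h$, the limit given by \citet{CLO16} for i.i.d.\ censoring is
\begin{equation}\label{CLT}
\sqrt{N}\,(\that-\theta_\psi)\stackrel{\mathcal D}{\longrightarrow}\mathcal N\Big(0,\ \frac{\mathbb M\int K^2}{h\,\Gamma^2}\Big).
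\end{equation}
Consider two conditions on the censoring scheme.
\begin{itemize}
\item[{\bf(S1)}] $\sup_nNW_n^2<\infty$.
\item[{\bf(S2)}] $N\int I_n(t,\lambda)\,m(dt)\to0$ for every $\lambda$ and every atomless probability $m$ on $[0,\zeta]$.
\end{itemize}

\begin{theorem}\label{suff}
Suppose that $Nb_n^{2\beta}\to0$ and that the design is admissible. Then \eqref{CLT} holds in each of the following cases:
\begin{itemize}
\item[(i)] the sequence $\omega_k=(X_k,T_k)$ is i.i.d.;
\item[(ii)] the design is regular and (S1) holds;
\item[(iii)] (S1) and (S2) hold.
\end{itemize}
\end{theorem}

For i.i.d.\ censoring $W_n^2\le1/(4n)$, so (iii) applies. The next theorem shows that (S1) and (S2) cannot be weakened.

\begin{theorem}\label{fixed}
Suppose that $Nb_n^{2\beta}\to0$ and that $C$ is nonrandom.
\begin{itemize}
\item[(i)] The limit \eqref{CLT} holds for every regular admissible design if and only if (S1) holds.
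\item[(ii)] It holds for every admissible design if and only if (S1) and (S2) hold.
\end{itemize}
\end{theorem}

We turn to stationary censoring. Let $(Z_k)$ be a stationary standard Gaussian sequence whose spectral measure $\nu$ has no atoms, which is equivalent to ergodicity. Let $C_k=\chi(Z_k)$, where $\chi$ is an increasing homeomorphism from $\R$ onto $(\zeta_0,\zeta_1)$ and $\zeta<\zeta_1\le\infty$. Then (A0) holds. For $0<\gamma<1$ consider the conditions
\begin{itemize}
\item[{\bf(G1)}] $\sup_{\lambda}\sup_{\epsilon>0}\epsilon^{-\gamma}\nu([\lambda-\epsilon,\lambda+\epsilon])<\infty$;
\item[{\bf(G2)}] $\epsilon^{-\gamma}\nu([\lambda-\epsilon,\lambda+\epsilon])\to0$ as $\epsilon\to0$, for every $\lambda\neq0$.
\end{itemize}

\begin{theorem}\label{gauss}
Let $C_k=\chi(Z_k)$ as above.
\begin{itemize}
\item[(i)] If $b_n^\beta+N^{-1/2}=O(n^{-\gamma/2})$, then $\that-\theta_\psi=O_P(n^{-\gamma/2})$ for every admissible design if and only if (G1) holds.
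\item[(ii)] If $N\asymp n^\gamma$ with $\gamma<2\beta/(2\beta+d)$, then \eqref{CLT} holds for every regular admissible design if and only if (G1) holds. It holds for every admissible design if and only if (G1) and (G2) hold.
\end{itemize}
\end{theorem}

\begin{remark}
Theorem \ref{fixed} applies path by path to any random scheme for which the convergence in (A0) is almost sure. It thus settles the validity of \eqref{CLT} conditionally on the censoring times. For the unconditional law under a general random scheme we do not have an exact criterion. Theorem \ref{rate} leaves a gap between boundedness of $D_n/r_n$ in $L^2$ and in probability.
\end{remark}

\subsection{Local weights}

The term $W_n$ comes from estimating the censoring law globally. Let $\that^{\,\rm loc}$ solve \eqref{est} with the estimator of \citet{Be81} in place of $\Gb_n$, that is, with a factor $\Delta_k$ inserted in both sums of \eqref{KM}.

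\begin{proposition}\label{local}
Let the design be admissible. Suppose that the ratio in (A1) is at least $1/B$ for all $r$ below some $r_0>0$, and that $\sup_t|f(t|u)-f(t|x)|\le B\|u-x\|^\beta$ for $u$ near $x$. Then $\that^{\,\rm loc}-\theta_\psi=O_P(b_n^\beta+N^{-1/2})$ for every censoring scheme satisfying (A0).
\end{proposition}

All the counterexamples constructed below satisfy these extra hypotheses.

\section{Examples}\label{sec4}

Fix $\tau>\zeta-\zeta_0$. In the first example subject $k$ enters at time $\tau k/n$ and the study closes at time $\tau+\zeta_0$.

\begin{corollary}[Staggered entry]\label{stag}
Let $C_{n,k}=\zeta_0+\tau(1-k/n)$. Then $\that\to\theta_\psi$ in probability for every admissible design. For every positive sequence $r_n\to0$ there is a regular, locally i.i.d., admissible design for which $\that-\theta_\psi$ is not $O_P(r_n)$.
\end{corollary}

The second scheme is also nonrandom and has the same limiting law.

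\begin{corollary}[Quadratic censoring]\label{weyl}
Let $C_k=\zeta_0+\tau\{k^2\sqrt2\}$, where the braces denote the fractional part. Then $W_n=O(n^{-1/2+\epsilon})$ for every $\epsilon>0$. If $Nb_n^{2\beta}\to0$, then \eqref{CLT} holds for every admissible design.
\end{corollary}

The third example is read off from Theorem \ref{gauss}. It shows that the critical case separates regular designs from ergodic ones.

\begin{corollary}[Long memory]
In Theorem \ref{gauss}(ii), suppose that $\nu$ has a density comparable to $\big||s|-\lambda_0\big|^{D-1}$ on $[-\pi,\pi]$, where $0<D<1$ and $0\le\lambda_0<\pi$. Then \eqref{CLT} holds for every regular admissible design if and only if $\gamma\le D$. For all admissible designs the exact condition is $\gamma\le D$ if $\lambda_0=0$, and $\gamma<D$ if $\lambda_0>0$.
\end{corollary}

\section{Proofs}\label{sec5}

We need some more notation. The event $\Omega_n=\{V_n(\zeta)\ge\Gb(\zeta)/2\}$ depends only on $C$, and its probability tends to one. We work on $\Omega_n$, and expectations of quantities involving inverse weights are restricted to it. The sign $\lesssim$ hides constants that do not depend on $n$ or on the running indices. By (A0) and (A2), almost surely the $T_k$ are distinct and differ from all the censoring times.

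Put $\mb(t)=m([t,\zeta])$, which is uniformly distributed under $m$. Let
\[
f_k(t)=f(t|X_k),\qquad p_k(t)=\int_t^\zeta f_k\,dm,\qquad g_k^{(j)}(t)=b_n^{-d}\,\E[\Delta_k^jf_k(t)\mid\F_{k-1}],\quad j=1,2 .
\]
The functions $f_k$, $p_k/\mb$ and $g_k^{(j)}$ are uniformly bounded. Write $K_0^j(s)=K_0^j(1)-\int_s^1(K_0^j)'$ for $s\le1$. Then (A1) gives $b_n^{-d}\E[\Delta_0^j\mid\F_{-1}]\to h_0\int K^j$ boundedly. With the continuity in (A2) this yields
\begin{equation}\label{glim}
g_0^{(j)}\longrightarrow h_0\,f(\cdot|x)\int K^j\qquad\text{in }L^2(\PP\otimes m).
\end{equation}
A \emph{field} is an $\F_0\otimes\text{Borel}$ measurable element $\eta_0$ of $L^2(\PP\otimes m)$, together with its shifts $\eta_k$. Define
\[
\|\eta\|_n^2=\int\E\,\cv(\eta(t),\xi(t))^2\,m(dt),\qquad
\En=\|f\|_n+\|p/\mb\|_n+\|g^{(1)}\|_n+\|g^{(2)}\|_n .
\]

\subsection{Auxiliary results for the upper bounds}

\begin{lemma}\label{spec}
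One has $\En\lesssim W_n$, and $\En\lesssim n^{-1/2}$ in case (i) of Theorem \ref{suff}. If $W_n=O(r_n)$, then $\En=o(r_n)$ under either of the following conditions:
\begin{itemize}
\item[(a)] the design is regular and $nr_n^2\to\infty$;
\item[(b)] $r_n^{-2}\int I_n(t,\lambda)\,m(dt)\to0$ for every $\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $(U_k)$ be a real, square integrable stationary sequence independent of $C$, and let $\varsigma$ be the spectral measure of its centered version. Conditioning on $C$ gives
\begin{equation}\label{herg}
\E\,\cv(U,\xi(t))^2=\int I_n(t,\lambda)\,\varsigma(d\lambda).
\end{equation}
Hence $\|\eta\|_n\le W_n\|\eta_0\|_{L^2(\PP\otimes m)}$, which proves the first claim. By Parseval's identity, $\int I_n(t,\lambda)\,d\lambda\le2\pi/n$. In the i.i.d.\ case the $g^{(j)}_k$ do not depend on $k$ and the other two fields have flat spectra. This gives the second claim.

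For the last claim, the seminorms $\|\cdot\|_n/r_n$ are uniformly bounded on $L^2(\PP\otimes m)$. By \eqref{glim} and density, it suffices to show that they tend to zero on fields $\eta_k(t)=U_k\one_A(t)$. For such a field, \eqref{herg} gives $\|\eta\|_n^2/r_n^2\le\int\iota_n\,d\varsigma$, where $\iota_n(\lambda)=r_n^{-2}\int I_n(t,\lambda)\,m(dt)$ is uniformly bounded. Under (b), $\iota_n\to0$ pointwise. Under (a), $\iota_n\to0$ in Lebesgue measure, and $\varsigma$ is absolutely continuous by Wold's decomposition. In both cases the integral tends to zero.
\end{proof}

Let $J=\lceil N^{3/4}\rceil$. Split $[0,\zeta]$ into intervals $A_1,\dots,A_J$ of $m$-measure $1/J$, numbered from right to left. Given masses $a_k\ge0$, put
\[
Q(A)=\sum_ka_k\delta_k\one\{T_k\in A\},\qquad H(t)=\sum_ka_k\one\{Y_k\ge t\}.
\]
Let $w$ be the reciprocal of \eqref{KM} computed with these masses. For a nondecreasing function $v$ on $[0,\zeta]$ with $v(0)=1$, define
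\begin{equation}\label{rho}
\rho(t)=v(t)H(t)-\int_{[t,\zeta]}v\,dQ=\sum_ka_k\one\{T_k\ge t\}\big[v(t)\xi_k(t)-v(T_k)\xi_k(T_k)\big]
\end{equation}
and
\[
R(v)=|\rho(0)|+\int\frac{|\rho|}{\mb}\,dm+\frac{1+\log J}{J}.
\]
The last term is $o(N^{-1/2})$. The following deterministic lemma says that $w$ is close to any $v$ with a small residual $\rho$. Its first step is a discrete form of Duhamel's equation \citep{GJ90}, combined with the representation of Kaplan--Meier jumps as inverse weights \citep{SD01}.

\begin{lemma}\label{stab}
Suppose that $v\le B_1$, and that for all $j$
\begin{equation}\label{cells}
Q(A_j)\ge\frac1{B_1J},\qquad\sum_ka_k\one\{T_k\in A_j\}\le\frac{B_1}J .
\end{equation}
Then $\int|w-v|\,dQ\lesssim R(v)$, with a constant that depends only on $B_1$.
\end{lemma}

\begin{proof}
Let $t_1<\dots<t_q$ be the atoms of $Q$. Put $\ell_l=Q\{t_l\}/H(t_l)$ and $s_l=H(0)\prod_{l'<l}(1-\ell_{l'})$. No time carries both a death and a censoring, so $H(t_l)=s_l/w(t_l)$. Consequently $w(t_l)Q\{t_l\}=\ell_ls_l=s_l-s_{l+1}$.

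Let $u_l=\sum_{l'\ge l}v(t_{l'})Q\{t_{l'}\}-s_l$ for $l\le q+1$. Then $u_1=-\rho(0)$ and
\[
(v-w)(t_l)\,Q\{t_l\}=u_l-u_{l+1}=\ell_l\big(\rho(t_l)+u_l\big).
\]
Thus $|u_{l+1}|\le(1-\ell_l)|u_l|+\ell_l|\rho(t_l)|$. Summation gives $\sum\ell_l|u_l|\le|u_1|+\sum\ell_l|\rho(t_l)|$, and therefore
\[
\int|w-v|\,dQ\le|\rho(0)|+2\int\frac{|\rho|}H\,dQ .
\]
Since $|\rho|\le B_1H$, the interval $A_1$ contributes $O(1/J)$ to the last integral. On $A_j$ with $j\ge2$ we have $H\asymp j/J$ by \eqref{cells}, and $\mb\le j/J$. If $o_j$ is the oscillation of $\rho$ on $A_j$, then
\[
\int_{A_j}\frac{|\rho|}H\,dQ\lesssim\frac1j\sup_{A_j}|\rho|\le\int_{A_j}\frac{|\rho|}{\mb}\,dm+\frac{o_j}j .
\]
On $A_1\cup\dots\cup A_j$ the functions $v$ and $H$ are monotone, with $v\le B_1$ and $H\le B_1j/J$. The total variation of $\rho$ there is thus $O(j/J)$, so $o_1+\dots+o_j\lesssim j/J$. Summation by parts gives $\sum_jo_j/j\lesssim(1+\log J)/J$.
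\end{proof}

From now on $a_k=1/n$ unless we say otherwise, so that $w=1/\Gb_n$. Let
\[
Q^x(A)=N^{-1}\sum_k\Delta_k\delta_k\one\{T_k\in A\}.
\]

\begin{lemma}\label{trans}
Let the design be admissible. Let $v$ be a random nondecreasing function with $v(0)=1$, bounded by a constant on $\Omega_n$. Then $\int|w-v|\,dQ^x\le O_P(1)\,R(v)$.
\end{lemma}

\begin{proof}
Suppose that $U_k\in[0,1]$ are adapted, and that the sum of their conditional means lies in a nonrandom interval $[a,a']$. The bounds $e^u\le1+2u$ and $e^{-u}\le1-u/2$ on $[0,1]$ and successive conditioning give
\begin{equation}\label{chern}
\PP\Big(\sum U_k\ge y\Big)\le e^{2a'-y},\qquad\PP\Big(\sum U_k\le a/4\Big)\le e^{-a/4}.
\end{equation}
We apply this given $C$, on $\Omega_n$. For an interval $A$, the conditional means of $nQ(A)$ and of $\sum_k\one\{T_k\in A\}$ add up to quantities comparable to $nm(A)$. Those of $\sum_k\Delta_k\one\{T_k\in A\}$ add up to $O(Nm(A))$. Now $Je^{-cN/J}\to0$ for every $c>0$. So, with probability tending to one, \eqref{cells} holds and $\max_jQ^x(A_j)\lesssim1/J$.

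Next we show that $\Lambda_n:=\sup_tQ^x([t,\zeta])/Q([t,\zeta])$ is $O_P(1)$, where $0/0=0$. Fix $\epsilon>0$ and choose points $z_0>z_1>\cdots$ with $\mb(z_l)=\min(1,2^l\epsilon/N)$, the last one being $0$. The following three facts hold.
\begin{itemize}
\item The probability that $Q^x([z_0,\zeta])>0$ is $O(\epsilon)$.
\item By \eqref{chern} and $n/N\to\infty$, with probability tending to one $Q([z_l,\zeta])\gtrsim\mb(z_l)$ for all $l$.
\item By \eqref{chern}, for a large constant $B_\epsilon$, with probability at least $1-\epsilon$ we have $Q^x([z_l,\zeta])\le B_\epsilon\mb(z_l)$ for all $l$.
\end{itemize}
Monotonicity between consecutive points gives the claim.

In the rest of the proof, minima and oscillations are taken over the atoms of $Q$. For $j\ge2$,
\[
\int_{A_j}|w-v|\,dQ^x\lesssim\int_{A_j}|w-v|\,dQ+J^{-1}\big(\operatorname{osc}_{A_j}v+\operatorname{osc}_{A_j}w\big).
\]
The oscillations of $v$ have a bounded sum. Those of $w$, over $j\ge2$, add up to at most $\min_{A_1}w\lesssim J\int_{A_1}w\,dQ$. Since $w\one_{A_1}$ is nonnegative and nondecreasing, we also have
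\[
\int_{A_1}|w-v|\,dQ^x\lesssim J^{-1}+\Lambda_n\int_{A_1}w\,dQ .
\]
Finally $\int_{A_1}w\,dQ\lesssim J^{-1}+\int|w-v|\,dQ$. Lemma \ref{stab} completes the proof.
\end{proof}

Put $\varphi=\psi(\cdot-\theta_\psi)$, $\widehat\Psi_n=\int\varphi w\,dQ^x$ and $\sigma^2=h\,\mathbb M\int K^2$. Both $\that$ and $\theta_\psi$ lie in $[0,\zeta]$. By \eqref{est}, for some $\theta^*$ between them,
\begin{equation}\label{mvt}
\widehat\Psi_n=(\that-\theta_\psi)\int\psi'(t-\theta^*)\,w(t)\,Q^x(dt).
\end{equation}

\begin{lemma}\label{expand}
Let the design be admissible and $\En\to0$. Then
\[
\widehat\Psi_n=(h\Gamma+o_P(1))(\that-\theta_\psi)\qquad\text{and}\qquad
\widehat\Psi_n=S_n+O_P(b_n^\beta+\En)+o_P(N^{-1/2}),
\]
where $\sqrt N\,S_n$ converges in law to $\mathcal N(0,\sigma^2)$.
\end{lemma}

\begin{proof}
Take $v=1/V_n$. Condition the $k$th term of \eqref{rho} on $\F_{k-1}$, $X_k$ and $C$. The conditional means add up to
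\[
v(t)\av{p(t)\xi(t)}-\int_t^\zeta v\av{f\xi}\,dm=v(t)\cv(p(t),\xi(t))-\int_t^\zeta v\,\cv(f,\xi)\,dm .
\]
What remains of $\rho(t)$ is a sum of martingale differences with second moment $O(\mb(t)/n)$. Divide by $\mb(t)$ and integrate. We have $\int\mb^{-1/2}dm=2$, and $\int_0^s\mb^{-1}dm=\log(1/\mb(s))$ belongs to $L^2(m)$. Fubini's theorem and the Cauchy--Schwarz inequality therefore give $\E\int|\rho|/\mb\,dm\lesssim\En+n^{-1/2}$. The same bound holds for $\E|\rho(0)|$, because $\xi_k(0)=1$. By Lemma \ref{trans},
\begin{equation}\label{wv}
\int|w-v|\,dQ^x=O_P(\En)+o_P(N^{-1/2}).
\end{equation}

Let $\phi$ be continuous on $[0,\zeta]$ and $U_k=\Delta_k\delta_k\phi(T_k)v(T_k)$. Then $\int\phi v\,dQ^x=N^{-1}\sum U_k$ and
\[
\E[U_k^j\mid\F_{k-1},C]=b_n^d\int g_k^{(j)}\xi_k\,(\phi v)^j\,dm,\qquad j=1,2 .
\]
Let $S_n(\phi)=N^{-1}\sum_k(U_k-\E[U_k\mid\F_{k-1},C])$. Since $\av{g^{(j)}\xi}=V_n\av{g^{(j)}}+\cv(g^{(j)},\xi)$, we get from \eqref{wv}
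\begin{equation}\label{dec}
\int\phi w\,dQ^x=\int\phi\,\av{g^{(1)}}\,dm+S_n(\phi)+O_P(\En)+o_P(N^{-1/2}).
\end{equation}
By \eqref{glim} and the ergodic theorem, $\av{g^{(j)}}\to hf(\cdot|x)\int K^j$ in $L^2(\PP\otimes m)$. The increments of $\sqrt NS_n(\phi)$ are $O(N^{-1/2})$. Their conditional variances add up to
\[
\int\av{g^{(2)}\xi}\phi^2v^2\,dm+O(b_n^d)\stackrel{\PP}{\longrightarrow}h\int K^2\int\frac{\phi^2}{\Gb}\,f(\cdot|x)\,dm .
\]
The martingale central limit theorem \citep[Corollary 3.1]{HH80} shows that $\sqrt NS_n(\phi)$ is asymptotically centered normal with this variance.

For $\phi=\varphi$, the first term on the right of \eqref{dec} equals $N^{-1}\sum_k\E[\Delta_k\Psi(X_k,\theta_\psi)\mid\F_{k-1}]$. This is $O(b_n^\beta)$ by (A3), which proves the second assertion. For $\phi=1$, \eqref{dec} gives $\int w\,dQ^x\to h$ in probability. As $\psi'$ is bounded below on $[-\zeta,\zeta]$, \eqref{mvt} shows that $\that$ is consistent. The first assertion now follows from \eqref{mvt}, the uniform continuity of $\psi'$ on that interval, and \eqref{dec} with $\phi=\psi'(\cdot-\theta_\psi)$.
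\end{proof}

\subsection{Auxiliary results for the lower bounds}

We attach a \emph{test design} to an atomless probability $\mu$ on $[\zeta_0,\zeta]$ and a stationary sequence $\eta=(\eta_k)$ in $[-1,1]$, independent of $C$. The sequence $\eta$ will be either a causal function of an i.i.d.\ sequence or a function of an ergodic rotation.

Let $\mu_0$ be the uniform law on $[0,\zeta_0/3]$, and define the probability
\[
F_x(dt)=c_\mu\,\frac{(\mu_0+\mu)(dt)}{|\psi(t-\zeta_0/2)|},
\]
where $c_\mu$ is the normalizing constant. Its $\psi$-functional is $\zeta_0/2$. Write $F_x=(1-q)m_0+qm_1$, where $0<q<1$ and $m_0$, $m_1$ are probabilities on $[0,\zeta_0/3]$ and $[\zeta_0,\zeta]$ respectively. Put $q_\pm=(2-q)/3\pm1/6$. Take three disjoint closed unit balls $\mathcal B_0,\mathcal B_+,\mathcal B_-$, the first centered at $x$. Given $\eta$, draw the pairs $(X_k,T_k)$ independently, using fresh i.i.d.\ noise, as follows.
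\begin{itemize}
\item With probability $1/4$, $X_k$ is uniform on $\mathcal B_0$ and, independently, $T_k\sim F_x$.
\item With probability $3(1\pm\eta_k)/8$, $X_k$ is uniform on $\mathcal B_\pm$ and, independently, $T_k\sim(1-q_\pm)m_0+q_\pm m_1$.
\end{itemize}
The design is regular for the first kind of $\eta$. It is ergodic for the second, because the product of an ergodic rotation and a Bernoulli shift is ergodic. It is locally i.i.d.\ and admissible, with $m=(m_0+m_1)/2$, $h_k=h=1/(4v_d)$ and $\theta_\psi=\zeta_0/2$. Given $\eta$, the law of $T_k$ is $(1-\pi_k)m_0+\pi_km_1$ with $\pi_k=(4+\eta_k)/8$. Define
\[
y_n(t)=\one_{\Omega_n}\frac{\cv(\eta,\xi(t))}{\av{(4+\eta)\xi(t)}},\qquad L_n=\int y_n\,d\mu .
\]
The function $y_n$ is bounded and left-continuous, and it does not depend on $\mu$.

\begin{lemma}\label{test}
For a test design the following hold.
\begin{itemize}
\item[(i)] If $N^{-1/2}=O(r_n)$ and $\that-\theta_\psi=O_P(r_n)$, then $L_n=O_P(r_n)$.
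\item[(ii)] If $W_n\to0$ and \eqref{CLT} holds, then $L_n=o_P(N^{-1/2})$.
\end{itemize}
\end{lemma}

\begin{proof}
This time take $v(t)=\av\pi/\av{\pi\xi(t)}$. It is nondecreasing, equals $1$ on $[0,\zeta_0]$, is bounded on $\Omega_n$, and satisfies $V_nv=1-y_n$. The terms of \eqref{rho} with $T_k<\zeta_0$ vanish. Hence
\[
\E[\rho(t)\mid\eta,C]=\int_t^\zeta\big(v(t)\av{\pi\xi(t)}-v(s)\av{\pi\xi(s)}\big)\,m_1(ds)=0 .
\]
The conditional variance of $\rho(t)$ is $O(\mb(t)/n)$. Thus $R(v)=o_P(N^{-1/2})$, and Lemma \ref{trans} gives $\int|w-v|\,dQ^x=o_P(N^{-1/2})$. In particular $\int w\,dQ^x=O_P(1)$.

For $b_n\le1$, the conditional mean of $\int\varphi v\,dQ^x$ given $(\eta,C)$ is $h\int\varphi V_nv\,dF_x=-hc_\mu L_n$. Therefore
\begin{equation}\label{drift}
\widehat\Psi_n=-hc_\mu L_n+S_n'+o_P(N^{-1/2}).
\end{equation}
Given $(\eta,C)$, the variable $\sqrt NS_n'$ is a sum of independent centered terms of size $O(N^{-1/2})$. Its conditional variance is
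\[
\sigma_n^2=h\int K^2\int\frac{\varphi^2(1-y_n)^2}{V_n}\,dF_x+O(b_n^d)=O(1).
\]
Assertion (i) follows from \eqref{mvt} and \eqref{drift}.

If $W_n\to0$, then $\sigma_n^2\to\sigma^2$ in probability, by \eqref{herg} and (A0). The conditional characteristic function of $\sqrt NS_n'$ thus tends in probability to $e^{-u^2\sigma^2/2}$. By Lemma \ref{expand}, \eqref{CLT} implies that the characteristic function of $\sqrt N\widehat\Psi_n$ has the same limit. Since $L_n$ is a function of $(\eta,C)$, \eqref{drift} gives $\E\exp(-iuhc_\mu\sqrt NL_n)\to1$ for every $u$. This proves (ii).
\end{proof}

The next lemma provides a single regular sequence that resonates with countably many prescribed frequencies.

\begin{lemma}\label{res}
Let integers $n_j\ge2$ and frequencies $\lambda_j$ be given for $j\ge1$. There is a stationary sequence $\eta$ in $[-1,1]$, a causal function of an i.i.d.\ sequence, such that for every $j$ and every $u\in\R^{n_j}$,
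\[
\PP\big(|\cv(\eta,u)|\ge2^{-j-1}|\cv(e_{\lambda_j},u)|\big)\ge1/9 ,
\]
where the averages are over $k\le n_j$.
\end{lemma}

\begin{proof}
Let $(\Phi_{j,k})_{k\in\mathbb Z}$, $j\ge1$, be independent stationary chains on the circle. With probability $1/n_j$ the value $\Phi_{j,k}$ is a fresh uniform variable, and otherwise $\Phi_{j,k}=\Phi_{j,k-1}+\lambda_j$. Each value is determined by the last refreshment, so the chains are causal functions of an i.i.d.\ sequence. Put $\eta_k=\sum_j2^{-j}\cos\Phi_{j,k}$.

With probability at least $1/e$, chain $j$ is not refreshed at times $2,\dots,n_j$. It then contributes $2^{-j}\operatorname{Re}(e^{i\Theta}\cv(e_{\lambda_j},u))$ to $\cv(\eta,u)$, with $\Theta$ uniform. This reaches the stated size with probability at least $2/3$. The contribution of chain $j$ is symmetric and independent of the others, so adding them reduces the probability by a factor of at most $2$. Finally $1/(3e)>1/9$.
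\end{proof}

For Gaussian censoring we need to show that $L_n$ is not small in probability. We do so by reflecting one spectral component of $Z$.

\begin{lemma}\label{flip}
In the setting of Theorem \ref{gauss} there are a measure $\mu$ as above and a constant $c_1>0$ with the following property. Along any subsequence, let $20/n\le|\lambda_n|\le\pi$. Let $E_n$ be the union of the closed arcs of radius $1/(20n)$ about $\pm\lambda_n$, and suppose that $\nu_n:=\nu(E_n)>0$. Then there are nonrandom vectors $u\in\R^n$ with $|\cv(e_{\lambda_n},u)|\ge1/40$ for large $n$, standard normal variables $Z^*$, and sequences $\widetilde Z$ with the law of $Z$, such that
\begin{equation}\label{flipeq}
L_n-\widetilde L_n=\sqrt{\nu_n}\,\Big(c_1Z^*\,\frac{\cv(\eta,u)}{\av{4+\eta}}+o_P(1)\Big)
\end{equation}
uniformly over nonrandom $\eta\in[-1,1]^n$. Here $Z^*$ and $\widetilde Z$ are functions of $Z$, and $\widetilde L_n$ is $L_n$ computed from $\widetilde Z$.
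\end{lemma}

\begin{proof}
Let $Z^*$ correspond to the real even function $\one_{E_n}/\sqrt{\nu_n}$ under the isometry $Z_k\mapsto e^{iks}$ into $L^2(\nu)$. Then $\E Z_kZ^*=\sqrt{\nu_n}\,u_k$, where $u_k$ is the $\nu$-average of $\cos ks$ over $E_n$. Thus $|u_k|\le1$, and $|u_k-\cos k\lambda_n|\le1/20$ for $k\le n$. The reflected sequence
\[
\widetilde Z_k=Z_k-2\sqrt{\nu_n}\,Z^*u_k
\]
has the law of $Z$. Also $\nu_n\to0$, since $\nu$ has no atoms.

Let $c=(\cos k\lambda_n)_k$. Summing $\cos^2s+\cos^22s\ge7/16$ over $s=k\lambda_n$, $k\le n/2$, gives $\av{c^2}\ge1/10$ for large $n$. Moreover $\av c^2\le\pi^2/(n\lambda_n)^2\le1/40$. Hence
\[
|\cv(e_{\lambda_n},u)|\ge\cv(c,u)\ge\frac3{40}-\frac1{20}=\frac1{40}.
\]

For bounded measurable $\phi$, the Hermite expansion bounds $|\operatorname{Cov}(\phi(Z_0),\phi(Z_k))|$ by a constant times $|\E Z_0Z_k|$. This tends to zero in Ces\`aro mean by Wiener's lemma. So, uniformly over nonrandom weights $a_k$ bounded by a fixed constant,
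\begin{equation}\label{lln}
\av{a\,\phi(Z)}=\av a\,\E\phi(Z_0)+o_P(1).
\end{equation}
Let $\overline\Phi$ be the standard normal survival function. Choose a nonnegative $\mathcal C^1$ function $\vartheta$ with compact support in $(-\infty,\chi^{-1}(\zeta))$ and $\int\vartheta\overline\Phi=1$. Let $\mu$ be the image of $\vartheta\overline\Phi\,dz$ under $\chi$. Put
\[
A(z)=\cv(\eta,\one\{Z\ge z\}),\qquad P(z)=\av{(4+\eta)\one\{Z\ge z\}},
\]
so that $L_n=\int(A/P)\,\vartheta\overline\Phi\,dz$ on $\Omega_n$. By \eqref{lln} on a finite grid and monotonicity of the indicators,
\[
\sup_z|A(z)|+\sup_z|P(z)-\av{4+\eta}\overline\Phi(z)|=o_P(1).
\]
The same holds for the functions $\widetilde A$, $\widetilde P$ computed from $\widetilde Z$. In addition
\[
\int\big(|A-\widetilde A|+|P-\widetilde P|\big)\,dz\lesssim\av{|Z-\widetilde Z|}=O_P(\sqrt{\nu_n}).
\]
The identity $A/P-\widetilde A/\widetilde P=(A-\widetilde A)/P+\widetilde A(\widetilde P-P)/(P\widetilde P)$ now gives
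\[
L_n-\widetilde L_n=\frac1{\av{4+\eta}}\int(A-\widetilde A)\,\vartheta\,dz+o_P(\sqrt{\nu_n}).
\]
The integral is the empirical covariance of $\eta_k$ with
\[
\int_{\widetilde Z_k}^{Z_k}\vartheta(z)\,dz=2\sqrt{\nu_n}\,Z^*u_k\vartheta(Z_k)+O\big(\nu_n(Z^*)^2\big).
\]
Apply \eqref{lln} with $a_k=(\eta_k-\av\eta)u_k$. This proves \eqref{flipeq} with $c_1=2\E\vartheta(Z_0)$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{rate}]
(i) Every subsequence has a further subsequence along which $W_n$ tends to zero or is bounded away from zero. In the first case use Lemmas \ref{spec} and \ref{expand}. In the second use $|\that-\theta_\psi|\le\zeta$.

(ii) There are $\epsilon>0$ and triples $(n_j,t_j,\lambda_j)$ with
\[
\PP\big(|D_{n_j}(t_j,\lambda_j)|\ge4^jr_{n_j}\big)\ge\epsilon .
\]
Since $|D_n|\le1$, $D_1=0$ and $D_n(t,\cdot)=0$ for $t\le\zeta_0$, we have $n_j\to\infty$, $n_j\ge2$ and $t_j>\zeta_0$. Take $\eta$ from Lemma \ref{res}, independent of $C$, and apply that lemma given $C$ with $u=\xi(t_j)$. The denominator of $y_n$ is at most $5$, so
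\begin{equation}\label{big}
\PP\big(|y_{n_j}(t_j)|\ge2^jr_{n_j}/10\big)\ge\epsilon/9-o(1).
\end{equation}

Consider the continuous linear maps $\phi\mapsto r_n^{-1}\int y_n\phi\,dt$ from $L^1[\zeta_0,\zeta]$ to the space of random variables with convergence in probability. Suppose that their values are bounded in probability for each probability density $\phi$, and hence for each $\phi\in L^1$. The Banach--Steinhaus theorem for maps from a Banach space into a topological vector space \citep[Theorems 2.4 and 2.6]{Ru91} makes the bound uniform on the unit ball. Apply it to the uniform density on $[t-s,t]$ and let $s\downarrow0$. By left continuity, the family $\{y_n(t)/r_n:n\ge1,\ \zeta_0<t\le\zeta\}$ is bounded in probability. This contradicts \eqref{big}.

So there is a probability $\mu=\phi\,dt$ for which $L_n$ is not $O_P(r_n)$. By Lemma \ref{test}(i), the test design attached to $(\eta,\mu)$ has the required property.

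(iii) For nonrandom $C$, the family in (ii) is bounded exactly when $W_n=O(r_n)$. Combine (i) and (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{suff}]
In all three cases Lemma \ref{spec}, with $r_n=N^{-1/2}$, gives $\En=o(N^{-1/2})$. Lemma \ref{expand} then gives \eqref{CLT}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fixed}]
Sufficiency is Theorem \ref{suff}. The necessity of (S1) is Theorem \ref{rate}(ii) with $r_n=N^{-1/2}$. It remains to derive (S2), assuming (S1) and the validity of \eqref{CLT} for all admissible designs.

Fix $\lambda$, and let $\Phi$ have the Haar law on the closed subgroup of the circle generated by $\lambda$. The sequences
\begin{equation}\label{pure}
\eta^{(a)}_k=\cos(\Phi+k\lambda+a),\qquad a\in\{0,\pi/2\},
\end{equation}
are functions of an ergodic rotation. For them $\cv(\eta,\xi(t))=\operatorname{Re}(e^{i(\Phi+a)}D_n(t,\lambda))$, whose modulus is at most $W_n$. The denominator of $y_n(t)$ equals $\av{4+\eta}V_n(t)+\cv(\eta,\xi(t))$. Put $z_n=\sqrt ND_n(\cdot,\lambda)/V_n$, which is uniformly bounded for large $n$. Then
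\[
\sqrt NL_n=\frac1{\av{4+\eta}}\operatorname{Re}\Big(e^{i(\Phi+a)}\int z_n\,d\mu\Big)+O(\sqrt NW_n^2).
\]
The remainder tends to zero by (S1). Lemma \ref{test}(ii), for both values of $a$, shows that
\begin{equation}\label{weak}
\int z_n\,d\mu\to0\quad\text{for every atomless probability $\mu$ on $[\zeta_0,\zeta]$.}
\end{equation}

We strengthen this by an intersection argument of the kind used by \citet{EKR63}. Suppose that $\int|z_n|^2dm\not\to0$ for some atomless $m$. Then there are $\epsilon>0$, a number $c\in\{\pm1,\pm i\}$ and a subsequence along which the sets $E_n=\{\operatorname{Re}(cz_n)\ge\epsilon\}\subset[\zeta_0,\zeta]$ satisfy $m(E_n)\ge\epsilon$. Passing to a further subsequence, $\one_{E_n}$ converges weakly in $L^2(m)$ to some $\phi\ge0$ with $\int\phi\,dm\ge\epsilon$.

Every subset of $\{\phi>0\}$ of positive measure meets $E_n$ in positive measure for all large $n$ in the subsequence. As $m$ is atomless and inner regular, we can inductively choose $n_j\uparrow\infty$ and $2^j$ disjoint compact subsets of $\{\phi>0\}\cap E_{n_j}$ of positive measure, two inside each set of the previous generation. The points that belong to a set of every generation form an uncountable compact set. It therefore carries an atomless probability $\mu$. Then $\operatorname{Re}(c\int z_{n_j}d\mu)\ge\epsilon$ for all $j$, contradicting \eqref{weak}. Since $NI_n(\cdot,\lambda)\le|z_n|^2$, condition (S2) follows.
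\end{proof}

\begin{proof}[Proof of Theorem \ref{gauss}]
\emph{Sufficiency.} Let $F_n(s)=|\av{e_s}|^2$, so that $F_n(s)\le\min(1,\pi^2/(ns)^2)$ on $[-\pi,\pi]$. By the Hermite expansion, the centered sequence $\xi_k(t)$ has spectral measure $\nu_t=\sum_{l\ge1}c_l(t)\nu^{*l}$, where $c_l(t)\ge0$ and $\sum_lc_l(t)\le1$. Writing $D_n(t,\lambda)=\av{(\xi(t)-\Gb(t))e_\lambda}-\av{\xi(t)-\Gb(t)}\av{e_\lambda}$, we obtain
\begin{equation}\label{fejer}
I_n(t,\lambda)\le2(F_n*\nu_t)(\lambda)+2F_n(\lambda)\,(F_n*\nu_t)(0).
\end{equation}
Assume (G1), and cut the circle into arcs of length about $1/n$. For every $R\ge1$ this gives
\[
n^\gamma(F_n*\nu)(\lambda)\le n^\gamma\nu([\lambda-R/n,\lambda+R/n])+O(1/R),
\]
uniformly in $n$ and $\lambda$. Thus $n^\gamma F_n*\nu$ is uniformly bounded, and the same bound holds for each $n^\gamma F_n*\nu^{*l}$. By \eqref{fejer}, $W_n^2\lesssim n^{-\gamma}$.

If (G2) also holds, then $n^\gamma(F_n*\nu)(\lambda)\to0$ for $\lambda\ne0$. For $l\ge2$ the measure $\nu^{*(l-1)}$ has no atoms, so $n^\gamma F_n*\nu^{*l}\to0$ everywhere by dominated convergence. For $\lambda\ne0$ we have $F_n(\lambda)\to0$, and \eqref{fejer} gives $n^\gamma I_n(t,\lambda)\to0$ boundedly. Also $I_n(t,0)=0$. Hence (S2) holds when $N\asymp n^\gamma$. Theorems \ref{rate}(i) and \ref{suff} give all the sufficiency statements.

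\emph{Necessity of (G1).} Suppose first that $n^\gamma\nu([\lambda-\frac1{20n},\lambda+\frac1{20n}])$ is bounded over all $n$ and $20/n\le|\lambda|\le\pi$. Then every arc of length at most $20/n$ within $\{|s|\ge20/n\}$ has mass $O(n^{-\gamma})$. Summing over dyadic annuli and using $\nu\{0\}=0$ gives the same bound for $\{|s|<20/n\}$. So (G1) holds.

If (G1) fails, there are therefore $n_j\to\infty$ and $\lambda_j$ to which Lemma \ref{flip} applies, with $n_j^\gamma\nu_{n_j}\to\infty$. Pass to a subsequence such that $\sqrt{\nu_{n_j}}\ge4^jn_j^{-\gamma/2}$, and such that the remainder in \eqref{flipeq} exceeds $4^{-j}$ in modulus with probability at most $1/j$, whatever $\eta$. Take $\eta$ from Lemma \ref{res}, independent of $Z$. With probability at least $\PP(|Z^*|\ge1)/9-1/j$, for large $j$,
\[
|L_{n_j}-\widetilde L_{n_j}|\ge\sqrt{\nu_{n_j}}\Big(\frac{c_1}{400}\,2^{-j}-4^{-j}\Big)\gtrsim2^jn_j^{-\gamma/2}.
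\]
As $\widetilde L_n$ has the law of $L_n$, the sequence $L_n$ is not $O_P(n^{-\gamma/2})$. By Lemma \ref{test}(i), neither is $\that-\theta_\psi$ for this regular test design.

\emph{Necessity of (G2).} Suppose that \eqref{CLT} holds for all admissible designs. Then (G1) holds, so $W_n\to0$. If (G2) fails at $\lambda\ne0$, apply Lemma \ref{flip} with $\lambda_n=\lambda$ along a subsequence where $\nu_n\gtrsim n^{-\gamma}$. For both sequences \eqref{pure}, Lemma \ref{test}(ii) shows that $L_n$, and hence $\widetilde L_n$, is $o_P(n^{-\gamma/2})$. By \eqref{flipeq}, $Z^*\cv(\eta^{(a)},u)\to0$ in probability for both values of $a$. This is impossible, because
\[
\cv(\eta^{(0)},u)^2+\cv(\eta^{(\pi/2)},u)^2=|\cv(e_\lambda,u)|^2\ge1/1600 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{local}]
Use Lemma \ref{stab} with masses $a_k=\Delta_k/N$, so that $Q=Q^x$ and $w$ is the local weight. The variables $\widetilde h_k=b_n^{-d}\E[\Delta_k\mid\F_{k-1}]$ are bounded above and away from zero. By \eqref{chern}, condition \eqref{cells} holds with probability tending to one. Put $v=\av{\widetilde h}/\av{\widetilde h\xi}$, $r_n=b_n^\beta+N^{-1/2}$, and
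\[
Q^*(dt)=\av{\widetilde h\xi(t)}f(t|x)\,m(dt),\qquad H^*(t)=\av{\widetilde h\xi(t)}\int_t^\zeta f(s|x)\,m(ds).
\]
Then $v(t)H^*(t)=\int_t^\zeta v\,dQ^*$ and $\int\varphi v\,dQ^*=0$.

For $\phi=1$ or $\phi=\varphi$, let $\Xi_\phi(t)=\int_{[t,\zeta]}\phi\,d(Q-Q^*)$. Given $C$, each of $\Xi_\phi(t)$ and $H(t)-H^*(t)$ is a martingale sum with variance $O(\mb(t)/N)$, plus a bias $O(b_n^\beta\mb(t))$. Its conditional mean modulus is thus $O(r_n\mb(t)^{1/2})$. The step function $v$ jumps just after the censoring times, by $O(1/n)$ for each of them. Summation by parts gives
\[
\Big|\int_{[t,\zeta]}\phi v\,d(Q-Q^*)\Big|\lesssim|\Xi_\phi(t)|+\frac1n\sum_{k:\,t\le C_k\le\zeta}|\Xi_\phi(C_k)|,
\]
and the right side has conditional mean $O(r_n\mb(t)^{1/2})$.

With $\phi=1$ we get $\E|\rho(t)|\lesssim r_n\mb(t)^{1/2}$, so $R(v)=O_P(r_n)$. With $\phi=\varphi$ and $t=0$ we get $\int\varphi v\,dQ=O_P(r_n)$. By Lemma \ref{stab}, $\int\varphi w\,dQ=O_P(r_n)$. Finally $\int w\,dQ\ge Q([0,\zeta])\ge1/B_1$ under \eqref{cells}, and the analogue of \eqref{mvt} concludes the proof.
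\end{proof}

\begin{proof}[Proof of Corollary \ref{stag}]
The limiting law is uniform on $[\zeta_0,\zeta_0+\tau]$, and $\xi_k(t)=\one\{k\le n\Gb(t)\}$. For fixed $\lambda$, summing geometric series gives $\sup_t|D_n(t,\lambda)|=O(1/n)$. Lemma \ref{spec}(b) with $r_n=1$ and Lemma \ref{expand} give consistency. On the other hand
\[
D_n(\zeta,2\pi/n)\longrightarrow\int_0^{\Gb(\zeta)}e^{2\pi is}\,ds\ne0 .
\]
Apply Theorem \ref{rate}(ii) with $\max(r_n,N^{-1/2})$ in place of $r_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{weyl}]
This is the classical method for Weyl sums \citep[Chapters 1 and 3]{Mo94}. Put
\[
\mathcal S_l=\sup_\lambda\Big|\sum_{k\le n}\exp\big(2\pi ilk^2\sqrt2+ik\lambda\big)\Big| .
\]
The indicator of an interval of $\R/\mathbb Z$ lies between two Selberg polynomials of degree $n$. Their means differ from the length of the interval by $1/(n+1)$, and their coefficients of order $l\neq0$ are $O(1/|l|)$. Replace the indicator by the upper polynomial, and bound the error by the difference of the two. This gives
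\[
\sup_{t,\lambda}\Big|\sum_{k\le n}\big(\xi_k(t)-\Gb(t)\big)e^{ik\lambda}\Big|\lesssim1+\sum_{l\le n}\mathcal S_l/l .
\]
Let $\|\cdot\|$ now denote the distance to the nearest integer. Weyl differencing gives
\[
\mathcal S_l^2\le n+2\sum_{j<n}\min\big(n,\|2lj\sqrt2\|^{-1}\big).
\]
Since $\|q\sqrt2\|\ge1/(4q)$ for $q\ge1$, the sum of $\min(n,\|q\sqrt2\|^{-1})$ over any $n$ consecutive integers $q$ is $O(n\log n)$. By the divisor bound, $\sum_{l\le L}\mathcal S_l^2\lesssim Ln^{1+\epsilon}$ for $L\le n$. The Cauchy--Schwarz inequality on dyadic blocks yields $\sum_{l\le n}\mathcal S_l/l\lesssim n^{1/2+\epsilon}$.

The case $\lambda=0$ proves (A0), and the bound on $W_n$ follows. If $Nb_n^{2\beta}\to0$, then $b_n=O(n^{-1/(2\beta+d)})$. Hence $NW_n^2\lesssim b_n^dn^{2\epsilon}\to0$ for small $\epsilon$, and Theorem \ref{suff}(iii) applies.
\end{proof}

\end{document}
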